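# The multi-period Red–Blue transportation problem: double rooms versus larger rooms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the multi-period Red–Blue transportation problem that arises in hospitals: $n$ patients with known stays must be placed in identical rooms with $b$ beds, and no room may hold two colors at once. Let OPT be the least number of rooms for which nobody needs a transfer. For fixed $b$ and a fixed number of colors, we study the additive error achievable in polynomial time, assuming P ≠ NP for the lower bounds. When $n=O(\mathrm{OPT})$, the best error is $\Theta(\sqrt{\mathrm{OPT}})$ for every $b\ge3$. For $b=2$, a randomized algorithm achieves $\varepsilon\sqrt{\mathrm{OPT}}$ for every fixed $\varepsilon>0$, although achieving $\mathrm{OPT}^{1/2-\varepsilon}$ is NP-hard. The separation persists for arbitrary $n$ if $\delta n$ transfers are tolerated, for small fixed $\delta$. Double rooms then still admit error $\varepsilon\sqrt{\mathrm{OPT}}$, whereas the best error for larger rooms is $\Theta(\sqrt{\mathrm{OPT}\log(1/\delta)})$.

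*Keywords:* Transportation problem, Patient-to-room assignment, Complexity, Approximation, Linear programming

## 1. Introduction

Consider a ward whose rooms all have $b$ beds. There are $n$ patients. Patient $i$ has one of $K\ge2$ colors and needs a bed in every period of a given *stay* $[s_i,e_i)$. A *plan* gives each patient a room in each period of the stay, so that no room ever holds more than $b$ patients or two different colors. Every period is thus an instance of the Red–Blue Transportation Problem (Red–Blue TP) of Vancroonenburg, Della Croce, Goossens, and Spieksma (2014), with unit supplies and a complete graph. The periods are linked by the wish to avoid *transfers*, that is, changes of room during a stay.

We call this problem *multi-period Red–Blue TP*, and write OPT for the least number of rooms in a plan without transfers. If $n_\ell(t)$ patients of color $\ell$ are present in period $t$, then

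$$\mathrm{LB}=\max_t\sum_{\ell=1}^K\lceil n_\ell(t)/b\rceil$$

is a lower bound on OPT. The *error* of a plan is its number of rooms minus OPT. Throughout, $b$ and $K$ are constants. Table 1 gives our results.

**Table 1.** Best error achievable in polynomial time. Here $C$ is a large constant, $\delta>0$ a small constant, and $\varepsilon>0$ any constant. Lower bounds assume P ≠ NP. The algorithm with error $\varepsilon\sqrt{\mathrm{OPT}}$ is randomized.

| Setting | $b=2$ | $b\ge3$ |
|---|---|---|
| No transfers, $n\le C\cdot\mathrm{OPT}$ | at most $\varepsilon\sqrt{\mathrm{OPT}}$, not $\mathrm{OPT}^{1/2-\varepsilon}$ | $\Theta(\sqrt{\mathrm{OPT}})$ |
| At most $\delta n$ transfers, any $n$ | at most $\varepsilon\sqrt{\mathrm{OPT}}$ | $\Theta(\sqrt{\mathrm{OPT}\log(1/\delta)})$ |
| No transfers, $n\le\mathrm{OPT}^2$ | $O(\sqrt{\mathrm{OPT}\log\mathrm{OPT}})$, not $\mathrm{OPT}^{1/2-\varepsilon}$ | $\Theta(\sqrt{\mathrm{OPT}\log\mathrm{OPT}})$ |

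Section 2 proves the lower bounds, Section 3 develops a linear model for double rooms, and Section 4 gives the algorithms.

### 1.1. Motivation

Red–Blue TP was abstracted from patient admission scheduling (Demeester, Souffriau, De Causmaecker, & Vanden Berghe, 2010), where men and women may not share a room. It describes a single night. With identical rooms a single night is trivial, and the difficulty comes from time: a room keeps its color until its last occupant leaves, so beds can be empty and yet unusable.

This setting occurs in practice. Brandt, Büsing, and Engelhardt (2024) describe a hospital in which every patient may use every room of a ward, and they take the avoidance of transfers as their first objective. We ask how closely an efficient algorithm can approach the best plan without transfers.

### 1.2. Related literature

Vancroonenburg et al. (2014) prove that Red–Blue TP is NP-hard with unit supplies and demands of three, when patients are restricted to certain rooms. Büsing, Knust, and Krabs (2020) extend this to double rooms. Ficker, Spieksma, and Woeginger (2021) treat more general conflicts in one period.

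The closest work is that of Brandt, Büsing, and Knust (2024), who study the multi-period problem without room restrictions. They establish NP-hardness in general, and show that one transfer per patient suffices in double rooms. We know of no earlier hardness proof for identical double rooms, and of no earlier lower bound on the error that is close to $\sqrt{\mathrm{OPT}}$.

The boxing theorem of Buchsbaum, Karloff, Kenyon, Reingold, and Thorup (2004) implies that $(1+o(1))\mathrm{LB}$ rooms always suffice. This is why we measure additive errors. Our first algorithm is a simple variant of their method of sorting intervals into strips, and serves as a baseline.

The results for double rooms have a parallel in graph packing. Fractional and integer packings of a fixed graph in an $N$-vertex graph differ by $o(N^2)$ (Haxell & Rödl, 2001), while the graphs of Ruzsa and Szemerédi (1978) are almost dense and have few triangles. The theorem of Haxell and Rödl does not cover our problem, which has parallel edges, order constraints, and a capacity in every period. Our rounding combines the nibble of Rödl (1985) with matching constraints, an idea due to Kahn and Kayll (1997). It also uses the merging of matchings of Arora, Frieze, and Kaplan (2002) and Chekuri, Vondrák, and Zenklusen (2011). We prove the versions that we need.

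## 2. Complexity of multi-period Red–Blue TP

A *group* is a set of patients of one color, at most $b$ of whom are present at any time. It *holds* a room from its first arrival to its last departure, and it is *full* when $b$ members are present. Suppose that the patients are partitioned into groups, at most $m$ of which hold a room in any period. Then greedy interval coloring gives a plan with $m$ rooms and no transfers.

In this section, a bed is *idle* if it is empty while its room contains a red patient. We write $Z$ for the total number of idle bed-periods of a plan.

**Lemma 1.** *Consider $n_R$ red patients with stays in $[0,T)$, such that the number $r(t)$ present is always a multiple of $b$ and at most $bm$. One can add at most $bm+n_R$ blue patients so that $\mathrm{LB}=m$ and:*

*(i) $\mathrm{OPT}=m$ if the red patients can be split into groups that are full whenever they hold a room;*

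*(ii) every plan with at most $m+\sigma$ rooms, with or without transfers, has $Z\le b\sigma T$.*

**Proof.** For $h=1,\dots,m$ and each maximal subinterval of $[0,T)$ on which $r(t)<bh$, add a group of $b$ blue patients with that stay. There are at most $m+n_R/b$ such groups, and $m-r(t)/b$ of them are present in period $t$. This gives (i). In (ii), at most $r(t)/b+\sigma$ rooms are red in period $t$, so at most $b\sigma$ beds are idle. □

For example, let $b=2$, let $q$ be even, and take the red stays $[i,q+j)$ for $0\le i<q$ and $1\le j\le q$. They are distinct and share a period, so $Z\ge q^2/2$ in every plan without transfers. With $m=q^2/2$ we obtain $\mathrm{OPT}\ge\mathrm{LB}+q/8$. Hence an error of $\varepsilon\sqrt{\mathrm{OPT}}$, for small $\varepsilon$, cannot be certified by comparison with LB.

**Theorem 1.** *For every $b\ge3$ there are constants $c,C,\delta_0>0$ such that, with two colors, it is NP-hard to distinguish $\mathrm{OPT}=m$ from each of the following:*

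*(a) $\mathrm{OPT}>m+c\sqrt m$, even if $n\le Cm$;*

*(b) $\mathrm{OPT}>m+c\sqrt{m\log m}$, even if $n\le m^2$;*

*(c) every plan with at most $\delta n$ transfers uses more than $m+c\sqrt{m\log(1/\delta)}$ rooms, for any fixed $0<\delta\le\delta_0$.*

**Proof.** We reduce from the following problem, which is NP-hard for some constants $D$ and $\gamma>0$ (Petrank, 1994).

> **Input:** Disjoint sets $X_1,X_2,X_3$ of size $q$, and triples $\mathcal T\subseteq X_1\times X_2\times X_3$. Each element $x$ lies in $\deg x$ triples, with $1\le\deg x\le D$.
>
> **Question:** Are there $q$ disjoint triples, or does every set of disjoint triples have size at most $(1-\gamma)q$?

*Construction.* Number the elements and the triples, both starting from 0. Put $w_x=1$ on $X_1\cup X_2$ and $w_x=b-2$ on $X_3$, so that each triple has weight $b$. For an integer $L\ge1$, let

$$R=2^L,\qquad G=6DqR,\qquad m=LG^2,\qquad T=14GR.$$

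A *day* consists of $7G$ periods. A *lane* is a tuple $(a,d,i,j)$ of integers with $0\le a<R$, $1\le d<R$, $0\le i<R$ and $0\le j<G$, in which $i$ and $j$ are multiples of $2^l$. Here $l=\lfloor\log_2d\rfloor$ is the *level* of the lane. Each lane has the following red patients, with time counted from the start of day $a$:

- for each triple $p$ and each $x\in p$, there are $w_x$ *feeders* with stay $[2Rp+i,\ 2G+2Rx+i)$;
- for each $x$, there are $w_x$ *long* patients with stay $[2G+2Rx+i,\ 7Gd+5G+j)$;
- for each $x$, there are $(\deg x-1)w_x$ *short* patients with stay $[2G+2Rx+i,\ 4G)$.

Departing feeders are replaced at once, and all other red arrivals and departures occur in multiples of $b$. Each day has $RG/2^l$ lanes of level $l$. Hence at most $2RG\cdot bDq$ feeders and short patients are present at any time. At most $2^l\cdot2^{l+1}\cdot(RG/4^l)\cdot bq$ long patients of level $l$ are present. The total is at most $bm$, so we can add blue patients by Lemma 1.

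The instance has $n=O(RG^2)$ patients. The number of long patients of level $l$ is $N_l=bqR^2G/2^l=\Omega(G^2)$.

*Yes-instances.* For each lane and each triple $p$, form a group from the $b$ feeders of $p$. Let them be succeeded by long patients of that lane if $p$ is one of the $q$ disjoint triples, and by short patients otherwise. These groups are always full, so $\mathrm{OPT}=m$.

*No-instances.* Consider a plan with $m+\sigma$ rooms and $\tau$ transfers. The *window* of a long patient consists of the days $a,\dots,a+d$ and the preceding $G$ periods. A long patient of level $l$ is *clean* if it is never transferred and if, during its window, its room takes part in no transfer and has fewer than $2^l$ idle bed-periods.

We claim that the room of a clean patient $u$ contains, at time $4G$ of day $a$, all $b$ long patients of $u$'s lane that belong to the elements of some triple.

The set of red patients present is constant on each of the *quiet* intervals $[G,2G)$, $[4G,5G)$ and $[6G,7G)$ of a day. On a quiet interval within the window, the room therefore contains either $0$ or $b$ red patients. Let $S\ni u$ be its $b$ occupants at time $4G$ of day $a$. All of them are long.

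First, all members of $S$ arrive on day $a$. Otherwise the room is full of long patients at the end of day $a-1$. They stay until time $5G$ of day $a$, and leave no bed for $u$.

Second, consider the first day on which a member of $S$ leaves. The room is not full of red patients on the last quiet interval of that day, so all of $S$ leave on that day. A bed is idle between their first and last departure, so these differ by less than $2^l$. Thus all members of $S$ have the same $a$, $d$ and $j$.

Third, since $w_x<b$, the members of $S$ do not all arrive together. Their first and last arrival then differ by at least $2^l$. No short patient uses the room on day $a$, since it would be present together with all of $S$. As $u$ is clean, some feeder is therefore still in the room when the first member of $S$ is present. Hence the room contains a set $F$ of $b$ feeders on $[G,2G)$, and it remains red from their first arrival until $S$ leaves.

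Pair the members of $F$, in order of departure, with those of $S$, in order of arrival. Each feeder leaves no later than its partner arrives. Let $\Delta_1$ be the time between the first and last arrival in $F$, and let $\Delta_2$ be the longest gap between partners. These are disjoint stretches with an idle bed, so $\Delta_1+\Delta_2<2^l<R$.

Arrival times for different triples differ by more than $R$, and so do handover times for different elements. Hence all of $F$ belong to one triple $p$, and each member of $S$ has the same element as its partner. The values of $i$ in $S$ differ by at most $\Delta_1+\Delta_2<2^l$, so they are equal. Thus $S$ consists of $b$ long patients of one lane with elements in $p$. There are only $b$ such patients, which proves the claim.

The triples obtained in one lane from different rooms are disjoint. Therefore at least $\gamma N_l$ long patients of level $l$ are not clean.

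For a given room and period, at most $2b$ untransferred long patients of that room have the period in their window, since each is present at time $4G$ of that day or the next. Transfers therefore spoil at most $\tau+4b\tau$ long patients. For a small constant $c_1>0$, this is at most $\gamma N_l/2$ for every $l$ whenever $\tau\le c_1n/R$. In that case

$$2bZ\ \ge\ \sum_{l=0}^{L-1}\frac\gamma2N_l2^l=\frac\gamma2LbqR^2G,$$

and Lemma 1 gives $\sigma\ge\gamma LqR/(56b)=\Omega(\sqrt{Lm})$.

For (a), take $L=1$. For (b), take $L=\lceil\log_2q\rceil$, so that $L=\Theta(\log m)$ and $n\le m^2$ for large $q$. For (c), take $L=\lfloor\log_2(c_1/\delta)\rfloor$. Each instance has polynomial size. □

For double rooms this construction would only encode a matching problem. A different reduction comes close to the same bound.

**Theorem 2.** *Let $b=2$ and $0<\varepsilon<1/2$. With two colors, it is NP-hard to distinguish $\mathrm{OPT}=m$ from $\mathrm{OPT}>m+m^{1/2-\varepsilon}$, even if $n\le8m$.*

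**Proof.** The following problem is NP-complete (Colbourn, 1984).

> **Input:** A simple tripartite graph $H$ with parts $U,V,W$.
>
> **Question:** Can its edges be partitioned into triangles?

We may assume that every vertex has equally many neighbors in the two other parts, since this is necessary. Let $H$ have $h$ vertices, and put $N=h^{\lceil2/\varepsilon\rceil}$. The construction of Behrend (1946) gives, in polynomial time, a set $A\subseteq\{1,\dots,N\}$ of size $N^{1-o(1)}$ without three-term arithmetic progressions.

Following Ruzsa and Szemerédi (1978), build a graph $H'$ on the pairs $(v,x)$, with $v$ a vertex of $H$ and $1\le x\le3N$. For each $x\le N$ and $a\in A$, insert a copy of $H$ on $U\times\{x\}$, $V\times\{x+a\}$ and $W\times\{x+2a\}$. An edge determines $x$ and $a$, so the copies are edge-disjoint. The three edges of a triangle have parameters with $a+a'=2a''$. These must be equal, so every triangle lies in one copy.

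Number the $T=3Nh$ vertices of $H'$ from 0, first those over $U$, then those over $V$, then those over $W$. For each edge $\{x,y\}$ with $x<y$, create a red stay $[x,y)$. Let $m\le h^2N^2$ be the number of $UW$-edges of $H'$. The number of red patients present is always even and at most $2m$. Lemma 1 gives an instance with $n\le8m$.

If $H$ has a triangle partition, so does $H'$. Each triangle is a group that is always full, and hence $\mathrm{OPT}=m$.

Otherwise $H'$ has at most $m-N|A|$ edge-disjoint triangles. In a plan without transfers, consider a room that contains a $UW$-stay $[x,z)$ and never has an idle bed. No red patient leaves at a $U$-time or arrives at a $W$-time. Hence a roommate arrives exactly at $x$, and a roommate leaves exactly at $z$. They are distinct because $H'$ is simple. Their stays are therefore $[x,y)$ and $[y',z)$, for $V$-times $y\le y'$. No red stay fits between them, so $y=y'$ and the room yields a triangle.

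At most $Z$ rooms ever have an idle bed, and each contains at most two $UW$-stays. Thus $2Z\ge N|A|$. By Lemma 1, for large $h$,

$$\mathrm{OPT}-m\ \ge\ \frac{|A|}{12h}\ >\ hN^{1-2\varepsilon}\ \ge\ m^{1/2-\varepsilon}.\qquad\square$$

## 3. A linear model for double rooms

In this section $b=2$. Fix $C\ge1$, $\varepsilon>0$ and an integer $k\ge1$. We are given $m\ge\mathrm{OPT}$ with $n\le Cm$.

Renumber the arrivals and departures as $1,\dots,2n$, putting departures first in case of ties. This preserves which stays intersect, and hence preserves the plans without transfers. Put

$$g=\lceil\varepsilon\sqrt m/4\rceil,\qquad N=\lceil2Cm/g\rceil=\Theta(\sqrt m).$$

For $t=1,\dots,N$, *phase* $t$ consists of the events in $((t-1)g,tg]$, and *checkpoint* $t$ is period $tg$. The *budget* $B_t$ is $2m$ minus the number of patients present at checkpoint $t$.

An *item* $(i,u,v)$ consists of a patient $i$, a phase $u$ no later than that of its arrival, and a phase $v$ no earlier than that of its departure. It reserves a bed at the checkpoints $u\le t<v$, and *wastes* that bed at those checkpoints where $i$ is absent. A *track* is a sequence of items of one color,

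$$(i_1,v_0,v_1),\ (i_2,v_1,v_2),\ \dots,\ (i_r,v_{r-1},v_r),\qquad 1\le r\le k,$$

in which each patient leaves before the next one arrives. Its *span* is $(v_0,v_r)$. A *configuration* is one of the following:

- a *pair* of tracks with the same color and span, and no common patient;
- a *lone* track;
- a *solo* patient, who wastes one bed at each checkpoint of the stay.

Let $a_{tc}\in\{0,1,2\}$ be the number of beds that configuration $c$ wastes at checkpoint $t$. Its value $\mathrm{val}(c)$ is its number of patients, minus one if it is a lone track. A family of configurations is *feasible* if no two share a patient and they waste at most $B_t$ beds at each checkpoint $t$.

**Lemma 2.** *Some feasible family has value at least $n-3n/k$.*

**Proof.** Take an optimal plan, and split the patients of each room into the connected components of their overlap graph. A component with one patient becomes a solo configuration. Any other component can be distributed over two nonempty beds. If each bed has at most $k$ patients, they form a pair whose span is given by the first arrival and the last departure of the component. Otherwise the component has $s>k$ patients, and we cut its beds into at most $s/k+2\le3s/k$ lone tracks, each with the smallest possible span. Every wasted bed is an empty bed of the plan, so the budgets are respected. □

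In the model, each configuration is labeled with a *core* $\kappa(c)$, which is either empty or a set of two of its patients. There is a variable $x_c\ge0$ for each labeled configuration. The symbol $\pi$ ranges over sets of two patients, and $\eta>0$ is a constant.

$$\textbf{Max}\ \ \sum_c\mathrm{val}(c)\,x_c\tag{1}$$

subject to:

$$\sum_{c\ni i}x_c\le1\qquad\forall i\tag{2}$$

$$\sum_ca_{tc}x_c\le B_t\qquad\forall t\tag{3}$$

$$\sum_{c\supseteq\pi,\ \kappa(c)\ne\pi}x_c\le\eta\qquad\forall\pi\tag{4}$$

$$\mu\in\mathcal M,\quad\text{where }\mu_\pi=\sum_{\kappa(c)=\pi}x_c.\tag{5}$$

Here $\mathcal M$ is the matching polytope of the complete graph on the patients. The model can be solved in polynomial time, and $\mu$ can be written as a convex combination of matchings in polynomial time (Edmonds, 1965; Grötschel, Lovász, & Schrijver, 1988). We denote the optimal value by $V_{LP}$.

Constraints (4) make rounding possible, but they cut off integer solutions. We show that they cost almost nothing. The first step is an ordered form of the theorem of Ruzsa and Szemerédi (1978), proved by their method.

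**Lemma 3.** *Fix $\alpha>0$ and let $N$ be large. Consider a linearly ordered set of at least $\alpha N^2$ triples $(u,y,v)\in\{1,\dots,N\}^3$, no two of which agree in two coordinates. It has three distinct members $A,A',A''$ with $A<A'$, $y_A=y_{A'}$ and $(u_{A''},v_{A''})=(u_A,v_{A'})$.*

**Proof.** Form a bipartite graph with an edge $uv$ for each triple. The edges with a given $y$ form a matching $M_y$. Let $\rho=\alpha/8$. By the regularity lemma (Szemerédi, 1978), both sides split into the same bounded number of almost equal classes, so that all but a fraction $\rho$ of the pairs $(X,Y)$ of classes are regular. Regular means that any subsets of sizes at least $\rho|X|$ and $\rho|Y|$ span a density within $\rho$ of that of $(X,Y)$.

Mark the edges in irregular pairs and in pairs of density below $2\rho$. For each $y$, also mark the first $\lceil\rho|X|\rceil$ edges of $M_y$ at each left class $X$, and the last $\lceil\rho|Y|\rceil$ edges of $M_y$ at each right class $Y$ (all of them if there are fewer). For large $N$ at most $7\rho N^2$ edges are marked. Hence some edge of some $M_y$, between classes $X$ and $Y$, is unmarked.

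At least $\rho|X|$ earlier edges of $M_y$ end in $X$, and at least $\rho|Y|$ later ones end in $Y$. By regularity, some edge $A''$ joins the left end of an earlier edge $A$ to the right end of a later edge $A'$. It differs from both because $M_y$ is a matching. □

The next lemma is where two beds differ from three. It recombines the histories of many rooms until at most two former roommates remain together.

**Lemma 4.** *Fix $\alpha>0$ and let $m$ be large. Let $\mathcal F$ consist of at least $\alpha m$ disjoint configurations of one color. Suppose that they are all lone tracks of one length, or all pairs with first tracks of one length and second tracks of one length. Say that a track has type $h$ if it has the length of the $h$-th tracks, and each of its items occupies the same position in the $h$-th track of some member of $\mathcal F$.*

*Then there is a configuration in which at most one pair of items comes from the same member of $\mathcal F$. It is a lone track of type 1 in the first case, and a pair of types $(1,2)$ or $(1,1)$ in the second.*

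**Proof.** Call a configuration of the permitted types a *hybrid*. Its *sources* are the members of $\mathcal F$ that supply its items. A *tie* is a pair of positions with the same source. The types and ties form the *pattern* of the hybrid, and the number of patterns is bounded in terms of $k$. The *rank* of a pattern is the lexicographically ordered pair

$$\Big(\sum_{\text{tracks of type 1}}3^{\,\text{number of ties inside the track}},\ \ \text{total number of ties}\Big).$$

We prove the following claim. Let $\mathcal G$ be any set of $\Omega(m)$ hybrids with disjoint sets of sources and a common pattern with at least two ties. Then the items of at most four of them yield a hybrid with no ties or with lower rank.

The claim suffices. Start with $\mathcal G=\mathcal F$, and apply it to unused members until half are used. This gives $\Omega(m)$ new hybrids with disjoint sets of sources. If none has at most one tie, keep those with the most frequent pattern and repeat. The rank can fall only a bounded number of times.

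To prove the claim, we choose one of the tracks and a junction between two consecutive positions in it. Each $A\in\mathcal G$ then gives a triple $(u_A,y_A,v_A)$, where $(u_A,v_A)$ is its span and $y_A$ is the phase at the junction. Order $\mathcal G$ by the departure time of the patient just before the junction.

If $A<A'$ and $y_A=y_{A'}$, then the part of $A$ before the junction, followed by the part of $A'$ after it, is a track. We call it their *splice*. It has span $(u_A,v_{A'})$ and no tie across the junction. If moreover $u_A=u_{A'}$ or $v_A=v_{A'}$, the splice has the span of $A'$ or of $A$. It can then be paired with the other track of that member. We call this an *exchange*. It creates no new ties.

*Case 1: the hybrids are lone tracks.* Choose a junction between two tied positions. Since $|\mathcal G|>N$, two members have the same $y$. Their splice has lower rank.

*Case 2: the hybrids are pairs, and a track of type 1 contains a tie.* Choose a junction between these tied positions. An exchange lowers the rank, so assume that none is possible. By convexity there are $\Omega(N^3)$ pairs $A<A'$ with $y_A=y_{A'}$. Hence $\Omega(N)$ of their splices have the same span. Among these, each member of $\mathcal G$ occurs at most once as $A$ and once as $A'$, because no exchange is possible. So two of these splices use four distinct members. They form a pair of types $(1,1)$. If the chosen track had $s$ ties, the first coordinate of the rank falls from at least $3^s$ to at most $2\cdot3^{s-1}$.

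*Case 3: the hybrids are pairs, and no track of type 1 contains a tie.* If two members have the same span, their first tracks form a hybrid without ties. So assume that all spans differ.

If the second track contains a tie, choose a junction between these tied positions. Otherwise there are two ties between the tracks. They use different positions of the second track, and we choose a junction between those positions. In both situations an exchange removes a tie.

If no exchange is possible, then no two triples agree in two coordinates, and Lemma 3 applies. Pair the first track of $A''$ with the splice of $A$ and $A'$. This again removes a tie and creates none. □

**Theorem 3.** *For fixed $k,\eta,\xi>0$ and all sufficiently large $m$, we have $V_{LP}\ge n-3n/k-\xi m$.*

**Proof.** Take an optimal dual solution, using Edmonds' inequalities for (5). Let $p_i,w_t,z_\pi\ge0$ be the multipliers of (2)–(4). Let $\lambda_\pi$ be the sum of the multipliers of those matching inequalities that contain $\mu_\pi$, and put $\lambda_\emptyset=0$. With $\nu(\lambda)$ the maximum $\lambda$-weight of a matching,

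$$V_{LP}\ \ge\ \sum_ip_i+\sum_tw_tB_t+\eta\sum_\pi z_\pi+\nu(\lambda).\tag{6}$$

Put $\mathrm{pr}(c)=\sum_{i\in c}p_i+\sum_ta_{tc}w_t$. For pairs and lone tracks this is a sum of nonnegative prices of items. Dual feasibility says that

$$\mathrm{val}(c)\ \le\ \mathrm{pr}(c)+\lambda_{\kappa(c)}+\sum_{\pi\subseteq c,\ \pi\ne\kappa(c)}z_\pi.\tag{7}$$

Let $\lambda(c)$ be the largest $\lambda_\pi$ with $\pi\subseteq c$, or zero if $c$ has one patient. Call $\mathrm{val}(c)-\mathrm{pr}(c)-\lambda(c)$ the *surplus* of $c$.

Suppose that the theorem fails, and take the family of Lemma 2. The sets $\pi$ that attain $\lambda(c)$ in its members form a matching. By (6), the total surplus of the family exceeds $\xi m$. With $\beta=\xi/(2C)$, at least $\xi m/(4k)$ members therefore have surplus at least $\beta$. By (7), none of these is solo.

Let $\zeta=\beta/(6k^2)$. Since $V_{LP}\le n$, only $O(m)$ sets $\pi$ have $z_\pi>\zeta$. By Turán's theorem, we can keep $\Omega(m)$ of our members so that no such $\pi$ meets two of them.

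All their item prices and values $\lambda(c)$ lie in $[0,2k]$. Round these numbers down to multiples of $\zeta$. Keep a subfamily $\mathcal F$ of size $\Omega(m)$ whose members agree in kind, color, track lengths, rounded $\lambda(c)$, and rounded price at every position. For pairs, name the tracks so that length minus total rounded price is at least as large for the first track as for the second.

Take the configuration $c^*$ of Lemma 4. Its core is the two patients from the same member, if there are such, and is empty otherwise. For any $c\in\mathcal F$,

$$\mathrm{val}(c^*)-\mathrm{pr}(c^*)\ge\mathrm{val}(c)-\mathrm{pr}(c)-2k\zeta,\qquad\lambda_{\kappa(c^*)}\le\lambda(c)+\zeta.$$

The last sum in (7) is at most $2k^2\zeta$ for $c^*$. Since $(2k+1+2k^2)\zeta<\beta$, the configuration $c^*$ violates (7), a contradiction. □

## 4. Approximation algorithms

### 4.1. A first algorithm: STRIPS

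The first algorithm works for every $b$ and matches Theorem 1. A group is *partial* in a period if it holds a room but is not full.

**Lemma 5.** *Consider $n$ stays of one color, at most $\Lambda$ of which share a period. In polynomial time they can be split into groups of which $O(\sqrt{\Lambda\log(2+n/\Lambda)})$ are partial in any period. In particular, taking $\Lambda=n$, this number is $O(\sqrt n)$.*

**Proof.** First let $Q$ be a set of stays that contain a period $t_0$, and put $s=\lceil\sqrt{|Q|}\rceil$. Sort $Q$ by arrival into at most $s$ strips of $sb$ stays, the last one possibly smaller. Sort each strip by decreasing departure into groups of $b$. Before $t_0$ all partial groups lie in one strip, and from $t_0$ on each strip has at most one. So at most $s$ groups are partial.

To refine this, split $Q$ into layers. For $j=0,1,\dots$, layer $j$ takes the $2^j$ earliest arrivals and the $2^j$ latest departures among the remaining stays. Group each layer as above. If a stay of layer $j\ge1$ is present, so are $2^{j-1}$ stays of layer $j-1$. Hence $O(\sqrt y)$ groups are partial when $y$ stays of $Q$ are present.

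In general, let $t_0$ be the median arrival time. Group the stays that contain $t_0$, and recurse on both sides. In a given period, let $y_l$ be the number of present stays grouped at depth $l$. They belong to a single subproblem, so $y_l\le n2^{-l}$. Also $\sum_ly_l\le\Lambda$. By Cauchy–Schwarz, the first $\lceil\log_2(2+n/\Lambda)\rceil$ depths contribute $O(\sqrt{\Lambda\log(2+n/\Lambda)})$ to $\sum_l\sqrt{y_l}$. The remaining depths contribute $O(\sqrt\Lambda)$. □

**Lemma 6.** *Let $m\ge\mathrm{LB}$ and $0<\delta\le1$. At the cost of at most $\delta n$ transfers, the horizon can be cut into independent blocks with at most $3bm/\delta$ stays each.*

**Proof.** Cut at the time of every $\lceil bm/\delta\rceil$-th arrival. There are at most $\delta n/(bm)$ cuts, and each splits at most $bm$ stays. A block has at most $bm$ stays in its first period and at most $\lceil bm/\delta\rceil$ later arrivals. □

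STRIPS applies Lemma 5 to each color.

**Theorem 4.** *STRIPS makes no transfers and has error $O(\sqrt{\mathrm{OPT}\log(2+n/\mathrm{OPT})})$. For $0<\delta\le1/2$, applied to the blocks of Lemma 6, it makes at most $\delta n$ transfers and has error $O(\sqrt{\mathrm{OPT}\log(1/\delta)})$.*

**Proof.** At most LB groups are full in any period. For the first statement, bound the partial groups by Lemma 5 with $\Lambda=b\cdot\mathrm{OPT}$. For the second, take $m=\mathrm{LB}$ and $\Lambda=bm$. □

### 4.2. Rounding the linear model

Consider a hypergraph on a set $V$, with edges of size at most $h$. Each edge $c$ has a value in $[0,h]$ and coefficients $a_{tc}\in\{0,1,2\}$ for $t=1,\dots,N$. For edge weights $x\ge0$, write $x(u)$ for the weight of the edges containing $u$, and $x(u,v)$ for the weight of those containing both $u$ and $v$. Call $x$ *$\eta$-spread* if $x(u,v)\le\eta$ for all $u\ne v$.

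**Lemma 7.** *Fix $h,q,\Delta,\xi>0$, and let $\eta$ be small in terms of these. Let $x$ be $\eta$-spread and satisfy (3) for some budgets $B_t$. Let $Y_u$ ($u\in V$) be 0–1 random variables with known means $q_u\ge\max(q,x(u))$, and put $Y_S=\prod_{u\in S}Y_u$. Suppose that a known symmetric nonnegative matrix $\theta$, with row sums at most $\Delta$, satisfies*

$$|\mathrm{Cov}(Y_S,Y_{S'})|\le\sum_{u\in S,\ v\in S'}\theta_{uv}\qquad\forall S,S'\subseteq V.\tag{8}$$

*From $Y$ one can compute weights $x'\le q^{-h}x$, supported on edges with $Y_c=1$, that satisfy (3) and $x'(u)\le1$ for all $u$. Their expected value is at least $\mathrm{val}(x)-\xi|V|-O(N)$.*

**Proof.** Delete the edges with $\sum_{u\ne v\in c}\theta_{uv}>\sqrt\eta$. Their weight is at most $\sqrt\eta\,\Delta|V|$. Put $X_S=Y_S/\prod_{u\in S}q_u$. For a subset $S$ of a remaining edge, applying (8) to one vertex at a time gives $\mathbb EX_S=1+O(\sqrt\eta)$. Give edge $c$ the tentative weight $(1-\xi')x_cX_c$, where $\xi'=\xi/(2h)$.

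The tentative weight at $u$ is at most $D_u/q_u$, where $D_u=\sum_{c\ni u}x_cX_{c\setminus\{u\}}$. We have $\mathbb ED_u\le q_u+O(\sqrt\eta)$ and

$$\mathrm{Var}\,D_u\le q^{-2h}\sum_{v,v'\ne u}x(u,v)\,x(u,v')\,\theta_{vv'}\le q^{-2h}h\Delta\eta.$$

So its expected excess over 1 is $O(\sqrt\eta)$.

The left side of (3) has mean at most $(1-\xi'/2)B_t$. By (8), its variance is at most $4q^{-2h}h\Delta B_t$. For any random variable $X$ and any $d>0$,

$$\mathbb E\max(0,X-\mathbb EX-d)\le\mathrm{Var}(X)/d.\tag{9}$$

Hence the expected excess over $B_t$ is $O(1)$. It is zero if $B_t=0$.

Decrease weights until no excess remains. The weight removed is at most the sum of the excesses. In total, the expected loss of value is at most $\xi'h|V|+O(\sqrt\eta)|V|+O(N)$. □

**Lemma 8.** *For all $k$ and $\xi>0$ there is an $\eta>0$ with the following property. Any solution $x$ of (2)–(5) can be rounded, in randomized polynomial time, to a feasible family of expected value at least $\mathrm{val}(x)-\xi n-O(N)$.*

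**Proof.** Let $h=2k$, and let $\tau$ be small in terms of $\xi/h$. Each of the following three steps loses an expected value of $O(h\tau n)+O(N)$, with an absolute constant in the first term.

*Step 1: separating large and small cores.* Put $J=\lceil1/\tau\rceil$. Choose $1=\eta_0>\eta_1>\dots>\eta_J=\eta$, each small enough in terms of its predecessor, $h$ and $\tau$ for the steps below. Since $\sum_\pi\mu_\pi\le n$, for some $j<J$ the cores with $\eta_{j+1}<\mu_\pi\le\eta_j$ have total weight at most $\tau n$. Delete their configurations. Erase the core labels with $\mu_\pi\le\eta_{j+1}$.

Now (4) holds with right side $2\eta_{j+1}$. The remaining cores form a graph $\Gamma$ of maximum degree at most $1/\eta_j$, and $\mu$ is a convex combination of matchings of $\Gamma$.

*Step 2: choosing the cores.* Let $M_1$ be empty, and sample $M_2,\dots,M_D$ independently from this convex combination. For a constant $D$ depending on $\eta_j$ and $\tau$, the average $\hat\mu$ of these $D$ matchings satisfies $\mathbb E\|\hat\mu-\mu\|_1\le\tau n$. Fix the sample.

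Start with $M=M_1$, and for $r=2,\dots,D$ merge $M$ with $M_r$ as follows. Keep their common edges. Their symmetric difference consists of paths and cycles. Discard each of its edges independently with probability $1/\ell$, where $\ell=\lceil3D/\tau\rceil$. Then discard every component with more than $2\ell^2$ edges. Each remaining component independently keeps its $M_r$-edges with probability $1/r$, and its $M$-edges otherwise.

In one merge an edge is discarded with probability at most $1/\ell+2e^{-\ell}\le3/\ell$. By induction, the final matching satisfies

$$(1-\tau)\hat\mu_\pi\le\Pr[\pi\in M]\le\hat\mu_\pi.$$

Attach the coin of each component to its lowest-numbered edge. Whether $\pi\in M$ then depends only on independent coins within distance $O(D\ell^2)$ of $\pi$ in $\Gamma$. In particular, these probabilities can be computed exactly.

Form a hypergraph whose vertices are the patients and the edges of $\Gamma$. A configuration consists of its core, as a single vertex, and its other patients. Let $Y_\pi$ indicate that $\pi\in M$, and let $Y_i$ indicate that $M$ misses $i$. By (2),

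$$\sum_u\max(0,x(u)-\mathbb EY_u)\le3\sum_\pi|\mu_\pi-\mathbb EY_\pi|\le3\|\hat\mu-\mu\|_1+3\tau n.$$

Remove at most this much weight to obtain $x(u)\le\mathbb EY_u$ everywhere, and drop the vertices with mean zero. Since $M_1$ is empty, all remaining means are at least $1/(2D)$.

Condition (8) holds with $\theta_{uv}=1$ for vertices within a suitable distance $O(D\ell^2)$ in $\Gamma$, and $\theta_{uv}=0$ otherwise. The row sums and $|V|/n$ are bounded in terms of $\eta_j$ and $\tau$. Since $\eta_{j+1}$ is chosen after these, Lemma 7 applies with loss $\tau n+O(N)$.

The vertices with $Y_u=1$ are disjoint sets of patients, so there are at most $n$ of them. The new weights, again called $x$, satisfy (3) and $x(u)\le1$. They are $2(2D)^h\eta_{j+1}$-spread, and this number is as small as we wish.

*Step 3: the nibble.* Select each edge independently with probability $\tau(1-\tau)x_c$. Accept the selected edges that meet no other selected edge. Drop accepted edges until they use at most $\tau B_t$ of each budget. The use of budget $t$ by the selected edges has mean at most $(1-\tau)\tau B_t$ and variance at most $2\tau B_t$. By (9), the expected number of dropped edges is $O(N)$. The accepted edges thus have expected value at least

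$$\tau(1-(h+1)\tau)\,\mathrm{val}(x)-O(N).$$

Let $Y_u$ indicate that no selected edge contains $u$, so that $\mathbb EY_u\ge1-\tau$. The covariance of $Y_S$ and $Y_{S'}$ lies between zero and the total weight of the edges that meet both sets. Thus (8) holds with $\theta_{uv}=x(u,v)$ and $\Delta=h$. Apply Lemma 7 to $(1-\tau)x$ with budgets $(1-\tau)B_t$. Continue with the resulting weights and these budgets, on the vertices with $Y_u=1$.

Perform $s=\lceil\tau^{-2}\rceil$ such rounds, allowing a loss of $\tau n/s^2+O(N)$ in each application of Lemma 7. The spread grows by at most $(1-\tau)^{-h}$ per round, so the lemma remains applicable. The accepted edges are disjoint and respect the original budgets. Since $(1-\tau)^s\le\tau$, summing the geometric series shows that their expected value is at least $(1-(h+2)\tau)\mathrm{val}(x)-\tau n-O(N)$. □

### 4.3. A second algorithm: DOUBLE

**Algorithm 1.** DOUBLE

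```
1: If m is below a suitable constant, solve the instance by enumeration.
2: Otherwise solve (1)-(5), and round the solution by Lemma 8.
3: Make each pair and each solo configuration a group.
4: Make each uncovered patient a lone track that wastes no bed.
5: Treat each lone track as one stay, from its first arrival to its
   last departure, and group these stays by STRIPS.
6: Assign the groups to rooms by interval coloring.
```

**Theorem 5.** *Let $b=2$, and fix $K$, $C$, $\varepsilon>0$ and $0<\delta\le1$. In randomized polynomial time, and with probability at least $1-2^{-n}$, one can find a plan with at most $\mathrm{OPT}+\varepsilon\sqrt{\mathrm{OPT}}$ rooms that makes*

*(a) no transfers, if $n\le C\cdot\mathrm{OPT}$;*

*(b) at most $\delta n$ transfers, for arbitrary $n$.*

**Proof.** First suppose that we are given $m\ge\mathrm{OPT}$ with $n\le Cm$. If line 1 applies, then $n$ is bounded and we obtain an optimal plan. Otherwise let $n'$ be the number of lone tracks after line 4. It equals $n$ minus the value of the rounded family.

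Count two beds for each pair or solo configuration, and one for each lone track, from its first arrival to its last departure. By feasibility, the count is at most $2m$ at every checkpoint. Each arrival raises it by at most two, so it never exceeds $2m+2g$. By Lemma 5, at most $c_0\sqrt{n'}$ groups from line 5 are partial at any time, where $c_0$ depends only on $K$. The plan therefore has no transfers and uses at most

$$m+g+c_0\sqrt{n'}$$

rooms. By Theorem 3 and Lemma 8,

$$\mathbb E\,n'\le3n/k+\xi m+\xi n+O(\sqrt m).$$

Choose first $k$ and $\xi$, then $\eta$ from Lemma 8, and finally the constant in line 1. We can do so in such a way that $\mathbb E\,n'\le\frac12(\varepsilon/(2c_0))^2m$ and $g\le\varepsilon\sqrt m/2$. By Markov's inequality, DOUBLE uses at most $m+\varepsilon\sqrt m$ rooms with probability at least $1/2$. Success can be checked, so repetition makes the failure probability exponentially small.

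For (a), try the integers $m$ with $\max(\mathrm{LB},n/C)\le m\le n$, and keep the best plan. One of them is OPT. For (b), try each $m$ with $\mathrm{LB}\le m\le n$, cut the horizon by Lemma 6, and run DOUBLE on every block with $C=6/\delta$. When $m=\mathrm{OPT}$, each block has a plan with $m$ rooms and no transfers, so the analysis above applies. □

## 5. Conclusion

For fixed $b\ge3$, we determined the best polynomial-time error for multi-period Red–Blue TP up to a constant factor, in each setting of Table 1 and assuming P ≠ NP. Sorting stays into strips is already optimal in this sense, even on instances that admit a plan with no empty bed.

Double rooms behave differently. Their histories can be recombined until only a matching problem remains. This gives error $\varepsilon\sqrt{\mathrm{OPT}}$ when $n=O(\mathrm{OPT})$, or when a small fraction of transfers is allowed. Without transfers, the exponent $1/2$ cannot be lowered unless P = NP.

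DOUBLE is not a practical algorithm, since its constants come from the regularity lemma. Our algorithms also assume identical rooms, no assignment costs, and stays known in advance. We leave open whether double rooms admit error $o(\sqrt{\mathrm{OPT}})$ without transfers when $n/\mathrm{OPT}$ is unbounded.
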